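# Attainable learning rate matrices and optimal information-thermodynamic trade-off relations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The learning rate matrix of Matsumoto, Sasa and Dechant, combined with the Fisher information, bounds the entropy production rate from below. We determine how far this bound can be improved for steady states of overdamped Langevin systems with at least two variables, constant diffusion and arbitrary smooth forces. The Gram matrix of the position, score and local mean velocity is positive semi-definite, its circulation block is skew-symmetric, and its learning rate block is traceless. We prove a converse: every positive definite matrix of this form is realized exactly by a steady state. When the Cramér–Rao inequality is strict, this yields the infimum of the entropy production rate at given learning rate matrix, Fisher information and covariance. The resulting bound is exact in a solvable model where the known bound is too small by an arbitrarily large factor. Under non-degeneracy conditions, we also obtain an optimal bound for a subsystem, and optimal bounds on the learning rates from averages of the force. Finally, we show that the known bounds fail for position-dependent diffusion when the diffusion matrix is replaced by its average.

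**Keywords:** stochastic thermodynamics, information flow, Fisher information

## 1. Introduction

A subsystem can steadily absorb heat from a single bath if another subsystem gathers information about it. In autonomous systems, this exchange is measured by the learning rate, which enters the second law for each subsystem [1–3]. The second law does not say how much must be dissipated in order to learn at a given speed. That question has led to a series of trade-off relations [4–7].

Matsumoto, Sasa and Dechant [5] arranged the learning rates on the diagonal of a learning rate matrix $L$. For a steady state with constant diffusion matrix $D$ and Fisher information matrix $\mathcal I$, they showed that the entropy production rate satisfies

$$\sigma\ \ge\ \sigma_L\equiv\operatorname{tr}\left(D^{-1}L\,\mathcal I^{-1}L^{\mathrm T}\right),\tag{1}$$

with equality for linear forces. They also bounded the learning rate $l^y$ of a subsystem $y$ using its partial entropy production rate $\sigma^y$ and the conditional Fisher information $\mathcal I^{|y}$. Ito et al. [6] related the excess and housekeeping parts of the information flow to the same quantity. Cho and Jeong [7] sharpened the subsystem bound to

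$$\sigma^y\ \ge\ \bar\sigma+\frac{(l^y)^2}{\operatorname{tr}(D^y\mathcal I^{|y})},\tag{2}$$

where $\bar\sigma$ is the entropy production rate of the marginal current. To our knowledge, (2) is the strongest subsystem bound of this type.

Equality for linear forces does not settle whether (1) is optimal. In a linear system $L\mathcal I^{-1}$ is skew-symmetric, so such systems produce only a thin set of pairs $(L,\mathcal I)$. One must first know which matrices nonlinear systems can produce. The same issue underlies a question left open in [5]: what becomes, for nonlinear forces, of the result that the learning rates vanish along the principal axes of the covariance?

Here we solve this realization problem for $N\ge2$ variables, constant diffusion and otherwise unrestricted smooth forces. Three elementary constraints connect $L$ and $\mathcal I$ with the covariance, the circulation and the velocity covariance. Our first main result is that they are also sufficient, whenever the associated Gram matrix is non-singular. Our second main result is the optimal replacement for (1) when the covariance is known and the Cramér–Rao inequality is strict. Without the covariance, (1) is the exact infimum, but it is attained only for the pairs $(L,\mathcal I)$ that linear systems produce. We also find the optimal replacement for (2) when the conditional score has a non-singular covariance.

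The lower bounds on entropy production use projection of the velocity onto test fields, an established method [8, 9]. The main contribution is the converse, which shows that no other method can do better with the same data. Its construction adapts the plane waves of compensated compactness, due to Murat and Tartar [10, 11].

Section 2 fixes the setting. Section 3 gives the realization theorem, and Section 4 derives the optimal trade-off relations. Section 5 presents a solvable nonlinear model and a counterexample with position-dependent diffusion. The longer derivations are in the appendices.

## 2. Setup and definition of the Gram matrix

### 2.1. Steady states of the Langevin equation

Let $x\in\mathbb R^N$ obey

$$\dot x=F(x)+\sqrt{2D}\,\xi,\tag{3}$$

where $\xi$ is standard Gaussian white noise. The matrix $D$ is positive definite and, except in Section 5.2, constant.

By a *steady state* we mean a smooth positive probability density $p$ and a smooth local mean velocity $\nu$ such that

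$$\nabla\cdot(p\nu)=0,\qquad \langle |x|^2+|s|^2+|\nu|^2\rangle<\infty .\tag{4}$$

Here $s=\nabla\ln p$ is the score, and $\langle\cdot\rangle$ is the average over $p$. We choose the origin so that $\langle x\rangle=0$. For every $D$, such a pair solves the stationary Fokker–Planck equation of (3) with $F=\nu+Ds$.

We write $\mathbf 1$ for an identity matrix, $\oplus$ for a block-diagonal sum, and $\succ$, $\succeq$ for the order of symmetric matrices.

### 2.2. Entropy production rate and learning rates

The entropy production rate is $\sigma=\langle\nu^{\mathrm T}D^{-1}\nu\rangle$. If $x=(y,z)$ and $D=D^y\oplus D^z$, the partial entropy production rate, learning rate and dissipation of $y$ are [5]

$$\sigma^y=\langle\nu^{y\mathrm T}(D^y)^{-1}\nu^y\rangle,\qquad l^y=\langle\nu^y\cdot s^y\rangle,\qquad \dot S^{y,\mathrm{env}}=\sigma^y+l^y .\tag{5}$$

### 2.3. The Gram matrix and its constraints

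Define

$$\Xi=\langle xx^{\mathrm T}\rangle,\quad \mathcal I=\langle ss^{\mathrm T}\rangle,\quad A=\langle\nu x^{\mathrm T}\rangle,\quad L=\langle\nu s^{\mathrm T}\rangle,\quad V=\langle\nu\nu^{\mathrm T}\rangle .$$

The matrix $A$ is the irreversible circulation [12], up to normalization. The learning rate of $x_i$ is $l^i=L_{ii}$, and $\sigma=\operatorname{tr}(D^{-1}V)$. Since $\langle xs^{\mathrm T}\rangle=-\mathbf 1$, the Gram matrix of $(x,s,\nu)$ is

$$G=\begin{pmatrix}\Xi&-\mathbf 1&A^{\mathrm T}\\-\mathbf 1&\mathcal I&L^{\mathrm T}\\A&L&V\end{pmatrix}.\tag{6}$$

We denote its lower right $2N\times2N$ block by $H$. Every steady state satisfies (see Appendix A)

$$G\succeq0,\qquad A+A^{\mathrm T}=0,\qquad \operatorname{tr}L=0 .\tag{7}$$

A linear system has a Gaussian density and $\nu=A\Xi^{-1}x$, where $\Xi\succ0$ and the skew-symmetric matrix $A$ are arbitrary. Its other blocks are

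$$\mathcal I_0=\Xi^{-1},\qquad L_0=-A\Xi^{-1},\qquad V_0=A\Xi^{-1}A^{\mathrm T}.\tag{8}$$

## 3. Attainable learning rate matrices

### 3.1. Sufficiency of the three constraints

The first main result is a converse to (7).

**Theorem 1.** *Let $N\ge2$ and $D\succ0$. Let $G$ be a symmetric positive definite matrix of the form (6), with $A+A^{\mathrm T}=0$ and $\operatorname{tr}L=0$. Then $G$ is the Gram matrix of a steady state.*

*Moreover, let $p_0$ be the centered Gaussian density with covariance $\Xi$. For any open ball $U$ and any $\varepsilon>0$, the steady state can be chosen so that:*

1. *$\nu=A\Xi^{-1}x$ and $F=(A-D)\Xi^{-1}x$ outside $U$;*
2. *$|p/p_0-1|<\varepsilon$ everywhere;*
3. *every proper subset of the coordinates has the same marginal density under $p$ and $p_0$.*

The force is therefore smooth and globally Lipschitz, and $x^{\mathrm T}\Xi^{-1}x$ is a Lyapunov function at large distances. The examples are ordinary confined, ergodic diffusions.

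We construct them by adding shallow ripples of short wavelength to a linear system. In each ripple, $\nabla p$ oscillates along the wave vector, while the divergence-free current oscillates across it. One ripple thus contributes $vk^{\mathrm T}$ to $L$, with $k\cdot v=0$. After superposition, the only remnant of this orthogonality is $\operatorname{tr}L=0$.

To state this precisely, let $\mathcal T$ be the space of symmetric $2N\times2N$ matrices whose off-diagonal $N\times N$ blocks are traceless. The following lemma is proved in Appendix B.

**Lemma 1.** *Let $N\ge2$, and let $(p_0,\nu_0)$ be any steady state, with block $H_0$. Let $E\in\mathcal T$ be positive definite, let $U$ be an open ball, and let $\varepsilon>0$. There is a steady state $(p,\nu)$ with the same $\Xi$ and $A$, and with*

$$H=H_0+E .$$

*It equals $(p_0,\nu_0)$ outside $U$ and satisfies $|p/p_0-1|<\varepsilon$. Both $p-p_0$ and $p\nu-p_0\nu_0$ integrate to zero over any single coordinate.*

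*Proof of Theorem 1.* Take for $(p_0,\nu_0)$ the linear system with the prescribed $\Xi$ and $A$. By (8),

$$E\equiv H-H_0=\begin{pmatrix}\mathcal I-\Xi^{-1}&(L+A\Xi^{-1})^{\mathrm T}\\L+A\Xi^{-1}&V-A\Xi^{-1}A^{\mathrm T}\end{pmatrix}.\tag{9}$$

This is the Schur complement of $\Xi$ in $G$, so it is positive definite. It lies in $\mathcal T$ because $\operatorname{tr}L=\operatorname{tr}(A\Xi^{-1})=0$. Lemma 1 now gives all the assertions. ∎

### 3.2. Vanishing and maximal learning rates

**Corollary 1.** *For $N\ge2$, any matrices $\Xi\succ\mathcal I^{-1}\succ0$, any skew-symmetric $A$ and any traceless $L$ occur together in a steady state.*

Indeed, $G\succ0$ when $V$ is a large multiple of $\mathbf 1$.

In a linear system, (8) shows that $L$ has purely imaginary eigenvalues and has zero diagonal along the principal axes of $\Xi$. Neither property survives for nonlinear forces. For example, take $\Xi$ diagonal with distinct entries, and $L$ diagonal, traceless and nonzero. One principal axis then attains the learning capacity of [5], which is the largest eigenvalue of $(L+L^{\mathrm T})/2$.

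Orthogonal coordinates with no information flow nevertheless exist in every steady state. An orthogonal transformation $R$ sends $L$ to $RLR^{\mathrm T}$, and every traceless real matrix has zero diagonal in some orthonormal basis. This is a classical fact (see [13]). To prove it, choose a unit vector $e$ with $e^{\mathrm T}Le=0$, which exists by continuity, and repeat for the traceless compression of $L$ to $e^\perp$. By Corollary 1, these coordinates cannot in general be found from $\Xi$, $\mathcal I$ and $A$.

### 3.3. Relation to linear systems

Although they are special, linear systems generate all the possibilities in the following sense (see Appendix C).

**Corollary 2.** *For $N\ge2$, the following sets coincide:*

- *the closure of the set of Gram matrices of steady states;*
- *the set of symmetric matrices (6) satisfying (7);*
- *the closed convex hull of the Gram matrices of linear systems.*

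Consequently, if $f$ is a continuous convex function on symmetric matrices and $f(G)\le0$ for all linear systems, then $f(G)\le0$ in every steady state.

## 4. Optimal trade-off relations

### 4.1. Optimal lower bound on the entropy production rate

Introduce

$$M=L\,\mathcal I^{-1},\qquad \Gamma=\Xi-\mathcal I^{-1}.$$

The matrix $\Gamma\succeq0$ is the gap in the Cramér–Rao inequality. Both $\Gamma$ and $M+M^{\mathrm T}$ vanish in linear systems.

For $\Gamma\succ0$, let $Q$ be the symmetric solution of

$$DQ\Gamma+\Gamma QD=M+M^{\mathrm T}.\tag{10}$$

It exists and is unique, because the left-hand side is a positive definite operator on symmetric matrices with the trace inner product. Multiplying (10) by $Q$ and taking the trace gives

$$\operatorname{tr}(QM)=\operatorname{tr}(QDQ\Gamma)\ge0,\tag{11}$$

with equality to zero only if $M+M^{\mathrm T}=0$.

**Theorem 2.** *Let $N\ge2$. Fix $D\succ0$, matrices $\Xi\succ\mathcal I^{-1}\succ0$ and a traceless $L$. Every steady state with these data satisfies*

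$$\sigma\ \ge\ \sigma_*\equiv\operatorname{tr}\left(D^{-1}L\,\mathcal I^{-1}L^{\mathrm T}\right)+\operatorname{tr}(QM).\tag{12}$$

*Conversely, every value $\sigma>\sigma_*$ occurs in a steady state with these data.*

*Proof.* Put $u=\nu-Ms$ and $r=x+\mathcal I^{-1}s$. From (6),

$$\langle us^{\mathrm T}\rangle=\langle rs^{\mathrm T}\rangle=0,\qquad \langle rr^{\mathrm T}\rangle=\Gamma,\qquad \langle ur^{\mathrm T}\rangle=A+M .\tag{13}$$

Hence $\sigma=\sigma_L+\langle u^{\mathrm T}D^{-1}u\rangle$. Because $A$ is skew-symmetric, $\langle u^{\mathrm T}Qr\rangle=\operatorname{tr}(QM)$. Completing the square and using (11), we find

$$\sigma=\sigma_*+\left\langle(u-DQr)^{\mathrm T}D^{-1}(u-DQr)\right\rangle,\tag{14}$$

which proves (12).

For the converse, let $\tau>0$. Take auxiliary independent centered Gaussian vectors $\hat s,\hat r,\hat\zeta$ with covariances $\mathcal I,\Gamma,\tau D$, and set

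$$\hat x=\hat r-\mathcal I^{-1}\hat s,\qquad \hat\nu=M\hat s+DQ\hat r+\hat\zeta .$$

The map from $(\hat s,\hat r,\hat\zeta)$ to $(\hat x,\hat s,\hat\nu)$ is invertible, so the covariance of the latter is positive definite. It has the form (6) with the prescribed $\Xi$, $\mathcal I$ and $L$. Its circulation block is $DQ\Gamma-M$, which is skew-symmetric by (10). Its velocity block satisfies $\operatorname{tr}(D^{-1}V)=\sigma_*+N\tau$. Theorem 1 realizes this matrix by a steady state. ∎

For $D=T\mathbf 1$, choose orthogonal coordinates in which $\Gamma=\operatorname{diag}(\gamma_i)$. Then

$$\sigma_*=\sigma_L+\frac1{2T}\sum_{i,j}\frac{(M_{ij}+M_{ji})^2}{\gamma_i+\gamma_j}.\tag{15}$$

The new term is $1/T$ times the squared Bures–Wasserstein norm [14] of $M+M^{\mathrm T}$ at $\Gamma$. It is the extra cost of the part of the learning rate matrix that no linear system with Fisher information $\mathcal I$ can produce. If that part is fixed and nonzero, the cost diverges as the Cramér–Rao gap closes.

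### 4.2. When the bounds are attained

**Corollary 3.** *Let $N\ge2$, and fix only $D\succ0$, $\mathcal I\succ0$ and a traceless $L$. The set of possible values of $\sigma$ is $[\sigma_L,\infty)$ if $L\mathcal I^{-1}$ is skew-symmetric, and $(\sigma_L,\infty)$ otherwise.*

*Proof.* Choose $\Gamma=t\mathbf 1$. Then $\operatorname{tr}(QM)$ is proportional to $1/t$, so Theorem 2 gives every value above $\sigma_L$.

Equations (13), and the identity $\sigma=\sigma_L+\langle u^{\mathrm T}D^{-1}u\rangle$, also hold for singular $\Gamma$. Thus $\sigma\ge\sigma_L$, and equality forces $u=0$ and $M=-A$. Conversely, if $M$ is skew-symmetric, the linear system with $\Xi=\mathcal I^{-1}$ and $A=-M$ attains $\sigma_L$. ∎

Thus (1) cannot be improved without more data, and (12) is its best improvement using the covariance. Equality in (12) requires a resonance (see Appendix D).

**Proposition 1.** *Suppose that $\Gamma\succ0$, that $p$ has finite moments of all orders, and that $\sigma=\sigma_*$. Then the eigenvalues $b_1,\dots,b_N$ of $DQ$ satisfy $\sum_in_ib_i=0$ for some non-negative integers $n_i$ with $\sum_in_i\ge3$.*

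Section 5.1 gives a model with $b_1=-b_2$ that attains the bound.

### 4.3. Optimal trade-off relation for a subsystem

Let $x=(y,z)$, with both parts non-empty, and let $D=D^y\oplus D^z$. Assume that the marginal density $\bar p(y)$ and the marginal velocity $\bar\nu(y)=\langle\nu^y|y\rangle$ are smooth. They form a steady state in $y$-space (see Appendix A), whose quantities we denote by $\bar s$, $\bar{\mathcal I}$, $\bar L$ and $\bar\sigma$.

The conditional score, differentiated with respect to all $N$ variables, is

$$c=\nabla\ln p(z|y)=s-(\bar s,0).$$

It satisfies $\langle c|y\rangle=0$. Therefore

$$\mathcal I^c\equiv\langle cc^{\mathrm T}\rangle=\mathcal I-(\bar{\mathcal I}\oplus0),\qquad L^c\equiv\langle\nu^yc^{\mathrm T}\rangle=\left(L^{yy}-\bar L,\ L^{yz}\right).\tag{16}$$

The $yy$ block of $\mathcal I^c$ is the matrix $\mathcal I^{|y}$ in (2).

**Theorem 3.** *In this setting, if $\mathcal I^c\succ0$, then*

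$$\sigma^y\ \ge\ \bar\sigma+\operatorname{tr}\left[(D^y)^{-1}L^c(\mathcal I^c)^{-1}L^{c\,\mathrm T}\right].\tag{17}$$

*Conversely, fix any steady state $(\bar p,\bar\nu)$ in $y$-space, any symmetric $\mathcal I\succ\bar{\mathcal I}\oplus0$ and any traceless $L$. The right-hand side of (17) is the infimum of $\sigma^y$ over the steady states with these data.*

*Proof.* Let $\pi=L^c(\mathcal I^c)^{-1}c$. The three fields $\bar\nu$, $\pi$ and $\nu^y-\bar\nu-\pi$ have vanishing mixed second moments. Discarding the contribution of the third field to $\sigma^y$ gives (17).

For the converse, let $g_t(z)$ be the centered Gaussian density with covariance $t\mathbf 1$. Start from the steady state $p_0=\bar p(y)g_t(z)$, $\nu_0=(\bar\nu,0)$. Put

$$\mathcal I_t=\mathcal I-(\bar{\mathcal I}\oplus t^{-1}\mathbf 1),\qquad L'=L-(\bar L\oplus0),\qquad E=\begin{pmatrix}\mathcal I_t&L'^{\mathrm T}\\L'&L'\mathcal I_t^{-1}L'^{\mathrm T}+t^{-1}\mathbf 1\end{pmatrix}.$$

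For large $t$, we have $\mathcal I_t\succ0$ and hence $E\succ0$. Also $E\in\mathcal T$, since $\operatorname{tr}\bar L=0$. Lemma 1 produces a steady state with the prescribed $\mathcal I$, $L$, $\bar p$ and $\bar\nu$. The $y$-rows of $L'$ form $L^c$, so

$$\sigma^y=\bar\sigma+\operatorname{tr}\left[(D^y)^{-1}\left(L^c\mathcal I_t^{-1}L^{c\,\mathrm T}+t^{-1}\mathbf 1\right)\right].$$

Letting $t\to\infty$ completes the proof. ∎

Since $l^y=\operatorname{tr}(L^{yy}-\bar L)=\langle\pi\cdot c^y\rangle$, the Cauchy–Schwarz inequality shows that (17) implies (2). It is strictly stronger unless $L^c$ is a scalar multiple of $(D^y,0)\,\mathcal I^c$.

For $\bar\nu=0$ and $L^c=-\frac12(D^y,0)\,\mathcal I^c$, Theorem 3 and (5) give

$$\inf\dot S^{y,\mathrm{env}}=-\tfrac14\operatorname{tr}(D^y\mathcal I^{|y}).$$

The cooling limit in Appendix E of [5] is therefore optimal for every such marginal density and Fisher information matrix.

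### 4.4. Optimal bounds on learning rates from the force

Theorem 1 also determines what can be inferred about the learning rates from simple averages, without a density estimate. Let $D$ be diagonal, and assume $\langle|\nabla F|\rangle<\infty$. Suppose that we know

$$\Xi,\qquad P=\langle Fx^{\mathrm T}\rangle,\qquad \langle FF^{\mathrm T}\rangle,\qquad K_{ij}=-\langle\partial_jF_i\rangle .\tag{18}$$

The nonlinear part of the force is $f=F-P\Xi^{-1}x$, and $\Phi=\langle ff^{\mathrm T}\rangle$ is determined by (18). For $\Phi\succ0$, define

$$K_f=K+P\Xi^{-1},\qquad \mathcal I_*=\Xi^{-1}+K_f^{\mathrm T}\Phi^{-1}K_f,\qquad \hat l^i=(K-D\mathcal I_*)_{ii}.$$

**Theorem 4.** *Let $N\ge2$. Under these assumptions, the learning rates of a steady state satisfy*

$$l^i\le\hat l^i\quad(i=1,\dots,N),\qquad \sum_il^i=0 .\tag{19}$$

*Every vector that satisfies (19) with all inequalities strict is the vector of learning rates of a steady state with the same $D$ and the same data (18).*

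*Proof.* Integration by parts gives $K=\langle Fs^{\mathrm T}\rangle=L+D\mathcal I$ and $K_f=\langle fs^{\mathrm T}\rangle$. As in score matching [15], project $s$ onto the components of $x$ and $f$. The projection is $-\Xi^{-1}x+K_f^{\mathrm T}\Phi^{-1}f$, and its second moment is $\mathcal I_*$. Hence $\mathcal I\succeq\mathcal I_*$, which together with (7) gives (19).

Now take a vector $(l^i)$ with strict inequalities and zero sum. In the Gram matrix of $(x,F,s)$, replace the block $\mathcal I$ by

$$\mathcal I_*+\operatorname{diag}\left[(\hat l^i-l^i)/D_{ii}\right].$$

The new matrix is positive definite, because the Schur complement of its $(x,F)$ block is the added diagonal matrix. Transform it linearly to the variables $(x,s,\nu=F-Ds)$. The block $A=P+D$ is unchanged, and the block $L=K-D\mathcal I$ has diagonal $(l^i)$. Theorem 1 applies. ∎

The second law for a subsystem gives $l^i\le\dot S^{i,\mathrm{env}}=\langle F_i^2\rangle/D_{ii}-K_{ii}$. The bound (19) implies it, because

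$$(\mathcal I_*)_{ii}\ge\frac{K_{ii}^2}{\langle F_i^2\rangle}\ge\frac{2K_{ii}}{D_{ii}}-\frac{\langle F_i^2\rangle}{D_{ii}^2}.$$

## 5. Examples

### 5.1. Superposition of two counter-rotating gyrators

Let $N=2$ and $D=\mathbf 1$. Fix $\alpha_1,\alpha_2>\rho>0$ with $\alpha_1\ne\alpha_2$, and fix $\omega\ne0$. Let $g_\pm$ be the centered Gaussian densities with covariances $\operatorname{diag}(\alpha_1\pm\rho,\ \alpha_2\mp\rho)$. Define

$$p=\frac{g_++g_-}2,\qquad p\nu=\frac{\omega\rho}2\,(\partial_2,-\partial_1)(g_+-g_-).\tag{20}$$

The current is divergence-free, and the force $\nu+s$ is smooth with at most linear growth.

The density is even in each coordinate. Hence $\Xi=\operatorname{diag}(\alpha_i)$, and $\mathcal I$ is diagonal. Write $\mathcal I_{ii}=\alpha_i^{-1}+\delta_i$ and $\tilde s=s+\Xi^{-1}x$. Differentiating the Gaussians in (20) gives

$$\nu=\omega(\alpha_2\tilde s_2,\ \alpha_1\tilde s_1).$$

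By (6), $\langle\tilde sx^{\mathrm T}\rangle=0$ and $\langle\tilde ss^{\mathrm T}\rangle=\langle\tilde s\tilde s^{\mathrm T}\rangle=\operatorname{diag}(\delta_i)$. Therefore

$$A=0,\qquad L=\omega\begin{pmatrix}0&\alpha_2\delta_2\\\alpha_1\delta_1&0\end{pmatrix},\qquad \sigma=\omega^2\sum_i\alpha_i^2\delta_i .\tag{21}$$

Neither component of the current vanishes identically, so $\delta_i>0$. Convexity of the Fisher information gives $\mathcal I_{ii}\le\alpha_i/(\alpha_i^2-\rho^2)$, so $\delta_i=O(\rho^2)$ as $\rho\to0$.

The Cramér–Rao gaps are $\gamma_i=\alpha_i\delta_i/\mathcal I_{ii}$. The matrix $M$ has zero diagonal, with $M_{12}=\omega\gamma_2$ and $M_{21}=\omega\gamma_1$. Equation (15) becomes

$$\sigma_*=\omega^2\sum_i\frac{\alpha_i^2\delta_i^2+\alpha_i\delta_i}{\mathcal I_{ii}}=\omega^2\sum_i\alpha_i^2\delta_i=\sigma .$$

Thus (12) is an equality for all parameter values. The eigenvalues of $Q$ are $\pm\omega$, in agreement with Proposition 1.

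The earlier bounds recover a vanishing fraction of $\sigma$ as $\rho\to0$. Projection onto linear fields [8] gives zero, since $A=0$. The bound (1) gives

$$\sigma_L/\sigma\le\max_i\alpha_i\delta_i=O(\rho^2).$$

For (2), allow any rotation of the coordinates by an angle $\theta$. Then

$$|l^y|=|\omega\sin\theta\cos\theta|\,(\alpha_1\delta_1+\alpha_2\delta_2),\qquad |\mathcal I^{yz}|=|\sin\theta\cos\theta\,(\mathcal I_{11}-\mathcal I_{22})| .$$

We have $\bar\sigma=0$, since a stationary integrable current on the line vanishes. Moreover, $\mathcal I^c\succeq0$ implies $\mathcal I^{|y}\ge(\mathcal I^{yz})^2/\mathcal I^{zz}$. For small $\rho$, the right-hand side of (2) is therefore at most

$$\frac{\omega^2(\alpha_1\delta_1+\alpha_2\delta_2)^2\max_i\mathcal I_{ii}}{(\mathcal I_{11}-\mathcal I_{22})^2}=O(\rho^2)\,\sigma,$$

uniformly in $\theta$. The same holds for $z$. Hence (12) exceeds both (1) and the sum of the two bounds (2) by an unbounded factor, even in the best rotated coordinates.

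### 5.2. Position-dependent diffusion

Sections 4.1 and 4.3 of [5] state (1) for position-dependent diffusion, with $D$ replaced by $\langle D\rangle$. They also state the cooling limit

$$\dot S^{y,\mathrm{env}}\ge-\tfrac14\operatorname{tr}\left(\langle D^y\rangle\,\mathcal I^{yy}\right).\tag{22}$$

We show that neither statement holds in this generality, even up to a constant factor.

Fix $\mathcal I\succ0$ and a traceless $L\ne0$. Choose $A=0$, and choose $\Xi$ and $V$ so that $G\succ0$. Apply Theorem 1 with $U$ the ball of radius $\eta$ about the origin. The velocity vanishes outside $U$. Each $x_i$ has a Gaussian marginal that does not depend on $\eta$, so the event $|x_i|\le2\eta$ has probability $O(\eta)$.

For small $\eta$, we can therefore choose smooth positive functions $d_i(x_i)$, constant outside $[-2\eta,2\eta]$, such that

$$d_i=\eta^{-1/2}\ \text{ on }[-\eta,\eta],\qquad \langle d_i\rangle=1 .$$

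Take $D(x)=\operatorname{diag}(d_i(x_i))$ and the Itô drift $F_i=\nu_i+\partial_i(d_ip)/p$. This system is multipartite and has the same $p$ and $\nu$. It satisfies

$$\langle D\rangle=\mathbf 1,\qquad \sigma=\eta^{1/2}\operatorname{tr}V,\qquad \dot S^{1,\mathrm{env}}=L_{11}+\eta^{1/2}V_{11}.$$

As $\eta\to0$, the entropy production rate tends to zero while $\operatorname{tr}(\langle D\rangle^{-1}L\mathcal I^{-1}L^{\mathrm T})$ remains fixed and positive. Since $L_{11}$ can be arbitrarily negative at fixed $\mathcal I$, (22) fails too.

The step of [5] that breaks down is the use of Jensen's inequality to average $D(x)$ separately from $\nu(x)$. Its inequalities for constant diffusion are unaffected.

## 6. Conclusion

For steady states with constant diffusion and $N\ge2$, the constraints (7) describe the attainable Gram matrices up to closure, and every non-singular one is realized exactly. This reduces the search for optimal bounds on these matrices to linear algebra. Under the stated non-degeneracy conditions, the bounds (12), (17) and (19) cannot be improved using the same data.

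The construction uses forces that are generally non-conservative and have large derivatives. Stronger relations may hold for conservative forces, or under a prescribed bound on the force gradient. We have not classified the singular Gram matrices that are attained exactly. Theorem 3 fixes the marginal of one subsystem, and the corresponding problem with several prescribed marginals remains open.

## Appendix A. Derivation of (7) and the marginal identities

Let $h$ be smooth and compactly supported, with $0\le h\le1$ and $h=1$ near the origin. Put $h_R(x)=h(x/R)$, so that $|\nabla h_R|=O(1/R)$.

For smooth $g\in L^2(p)$ with $\nabla g\in L^1(p)$, integration by parts gives $\langle gh_Rs\rangle=-\langle\nabla(gh_R)\rangle$. Letting $R\to\infty$ yields

$$\langle gs\rangle=-\langle\nabla g\rangle.\tag{A.1}$$

In particular, $\langle xs^{\mathrm T}\rangle=-\mathbf 1$. Thus (6) is a Gram matrix, and $G\succeq0$. Its block $-\mathbf 1$ forces $\Xi\succ0$ and $\mathcal I\succ0$.

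Next let $\phi$ be smooth with $\nabla\phi\in L^2(p)$, and put $\phi_n=n\tanh(\phi/n)$. Stationarity gives $\langle\nu\cdot\nabla(h_R\phi_n)\rangle=0$. Let $R\to\infty$ and then $n\to\infty$. Since $\phi_n$ is bounded and $|\nabla\phi_n|\le|\nabla\phi|$, dominated convergence gives

$$\langle\nu\cdot\nabla\phi\rangle=0 .\tag{A.2}$$

The choices $\phi=x_ix_j$ and $\phi=\ln p$ give $A+A^{\mathrm T}=0$ and $\operatorname{tr}L=0$.

Finally, apply (A.1) and (A.2) to smooth compactly supported functions of $y$. In the setting of Section 4.3, this gives $\langle s|y\rangle=(\bar s,0)$ and $\nabla_y\cdot(\bar p\bar\nu)=0$. The fields $\bar s$ and $\bar\nu$ are square integrable, because they are conditional averages.

## Appendix B. Proof of Lemma 1

**Step 1: decomposition into waves.** Let $\mathcal W$ be the set of vectors $w=(k,v)\in\mathbb R^{2N}$ such that $k\cdot v=0$ and every component of $k$ is nonzero.

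This set is dense in $\{k\cdot v=0\}$. If $k\ne0$, perturb $k$ and project $v$ onto its new orthogonal complement. If $k=0$, first replace it by a small nonzero vector orthogonal to $v$, which is possible because $N\ge2$.

Let $\mathcal C\subset\mathcal T$ be the convex cone of finite sums of matrices $ww^{\mathrm T}$ with $w\in\mathcal W$. We claim that

$$\overline{\mathcal C}=\{X\in\mathcal T:X\succeq0\}.\tag{B.1}$$

The inclusion of $\overline{\mathcal C}$ in the right-hand side is clear. The reverse inclusion follows from a rank-one decomposition of the kind used by Sturm and Zhang [16]. Let

$$Z=\begin{pmatrix}0&\mathbf 1\\\mathbf 1&0\end{pmatrix}.$$

For $X\succeq0$ in $\mathcal T$, the matrix $X^{1/2}ZX^{1/2}$ is traceless. By the elementary argument in Section 3.2, it has zero diagonal in an orthonormal basis $(e_a)$. The vectors $w_a=X^{1/2}e_a=(k_a,v_a)$ satisfy

$$X=\sum_aw_aw_a^{\mathrm T},\qquad 2k_a\cdot v_a=w_a^{\mathrm T}Zw_a=0 .$$

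Together with the density of $\mathcal W$, this proves (B.1).

A convex set in a finite-dimensional space has the same interior as its closure. Hence $E$ is an interior point of $\mathcal C$ in $\mathcal T$. Choose a simplex with vertices in $\mathcal C$ that contains a closed ball $\mathcal B\subset\mathcal T$ of positive radius centered at $E$. Expand its vertices and use barycentric coordinates. This gives fixed vectors $w_1,\dots,w_m\in\mathcal W$ and continuous functions $\mu_a\ge0$ on $\mathcal B$ with

$$X=\sum_{a=1}^m\mu_a(X)\,w_aw_a^{\mathrm T}\qquad(X\in\mathcal B).\tag{B.2}$$

**Step 2: exact steady states.** Write $w_a=(k_a,v_a)$, and put

$$q_a=a\,\frac{k_a}{|k_a|},\qquad \Omega_a=\frac{v_ak_a^{\mathrm T}-k_av_a^{\mathrm T}}{|k_a|^2}.$$

The vectors $q_a$ have distinct lengths and no zero components. The matrices $\Omega_a$ are skew-symmetric and satisfy $\Omega_ak_a=v_a$.

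Choose $\chi\in C_c^\infty(U)$ with $\int p_0\chi^2\,dx=2$. For $\lambda\ge1$, define

$$\psi_a=\frac{|k_a|}{a\lambda}\prod_{i=1}^N\left(-\frac{\partial_i^2}{\lambda^2q_{a,i}^2}\right)\left[p_0\chi\sin(\lambda q_a\cdot x)\right].\tag{B.3}$$

Each derivative that falls on $p_0\chi$ instead of the sine loses a factor of $\lambda$. Thus, uniformly in $x$,

$$\psi_a=O(\lambda^{-1}),\qquad \nabla\psi_a=k_a\,p_0\chi\cos(\lambda q_a\cdot x)+O(\lambda^{-1}).\tag{B.4}$$

For $X\in\mathcal B$, set

$$p=p_0+\sum_a\sqrt{\mu_a(X)}\,\psi_a,\qquad p\nu=p_0\nu_0+\sum_a\sqrt{\mu_a(X)}\,\Omega_a\nabla\psi_a .\tag{B.5}$$

The density $p_0$ has a positive minimum on the support of $\chi$. For large $\lambda$, therefore, $p>0$ and $|p/p_0-1|<\varepsilon$, uniformly in $X$. The current in (B.5) is exactly divergence-free, because each $\Omega_a$ is skew-symmetric.

The differential operator in (B.3) is homogeneous of order $2N\ge4$. Hence $\psi_a$ and $\nabla\psi_a$ integrate to zero against every polynomial of degree at most two. The normalization, the mean, $\Xi$ and $A$ are thus unchanged. The operator contains a derivative in every coordinate, so both perturbations integrate to zero over any single coordinate. They are also supported in $U$. Thus (B.5) is a steady state with all the required properties, except possibly the value of $H$.

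**Step 3: the limiting value of $H$.** On the support of $\chi$, (B.4) and (B.5) give

$$\binom{s}{\nu}=\binom{s_0}{\nu_0}+\chi\sum_a\sqrt{\mu_a(X)}\,w_a\cos(\lambda q_a\cdot x)+O(\lambda^{-1}).$$

Multiply this vector by its transpose and integrate against $p=p_0+O(\lambda^{-1})$. The oscillating terms have wave vectors $\lambda q_a$, $2\lambda q_a$, and $\lambda(q_a\pm q_b)$ with $a\ne b$. All of these are nonzero. The amplitudes are smooth, compactly supported and independent of $\lambda$, so one integration by parts bounds their integrals by $O(\lambda^{-1})$.

Let $H_\lambda(X)$ denote the block $H$ of the state (B.5). The non-oscillating terms and (B.2) give

$$H_\lambda(X)=H_0+\frac12\int p_0\chi^2\,dx\ \sum_a\mu_a(X)w_aw_a^{\mathrm T}+O(\lambda^{-1})=H_0+X+O(\lambda^{-1}),\tag{B.6}$$

uniformly on $\mathcal B$.

**Step 4: removal of the error.** Both $H_\lambda(X)$ and $H_0$ come from steady states, so both lie exactly in $\mathcal T$ by (7). By (B.6), for large $\lambda$ the continuous map

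$$X\longmapsto E+X+H_0-H_\lambda(X)$$

sends $\mathcal B$ into itself. By Brouwer's theorem, a continuous self-map of a closed finite-dimensional ball has a fixed point. At that point, $H_\lambda(X)=H_0+E$. ∎

## Appendix C. Proof of Corollary 2

Let $\mathcal S$ be the set defined by (6) and (7). It is closed and convex, and it contains the Gram matrix of every steady state.

For $G\in\mathcal S$, we have $\Xi\succ0$. By (9), we can write $G=G_0+(0\oplus E)$, where $G_0$ belongs to a linear system and $E\in\mathcal T$ is positive semi-definite. Replacing $E$ by $E+\tau\mathbf 1$ with $\tau>0$ makes $G$ positive definite. Theorem 1 and the limit $\tau\to0$ show that the first two sets coincide.

It remains to show that $G$ lies in the closed convex hull of the linear systems. By (B.1), we may assume that $E=\sum_{a=1}^mw_aw_a^{\mathrm T}$ with $w_a\in\mathcal W$. Let $G_{a,t}$ be the Gram matrix of the linear system with inverse covariance $\mathbf 1+tk_ak_a^{\mathrm T}$ and velocity $\nu=\Omega_as$. Since $\Omega_ak_a=v_a$,

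$$G_{a,t}/t\longrightarrow0\oplus w_aw_a^{\mathrm T}\qquad(t\to\infty).$$

For $t>m$, the matrices $(1-m/t)G_0+t^{-1}\sum_aG_{a,t}$ are convex combinations of Gram matrices of linear systems, and they converge to $G$. ∎

## Appendix D. Proof of Proposition 1

If $\sigma=\sigma_*$, then (14) gives $\nu=Bx+Cs$, with $B=DQ$ and $C=M+B\mathcal I^{-1}$. Let $\hat p(k)=\langle e^{ik\cdot x}\rangle$. We have $\langle xe^{ik\cdot x}\rangle=-i\nabla\hat p$, and (A.1) gives $\langle se^{ik\cdot x}\rangle=-ik\hat p$. Applying (A.2) to $e^{ik\cdot x}$ therefore yields, near $k=0$,

$$k^{\mathrm T}B\,\nabla\ln\hat p(k)=-k^{\mathrm T}Ck .\tag{D.1}$$

The matrix $B^{\mathrm T}$ is similar to $D^{1/2}QD^{1/2}$, so it is diagonalizable with real eigenvalues $b_i$. In its eigencoordinates $\kappa$, the operator $k^{\mathrm T}B\nabla$ becomes $\sum_ib_i\kappa_i\partial_{\kappa_i}$. It multiplies the monomial $\prod_i\kappa_i^{n_i}$ by $\sum_in_ib_i$.

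Suppose that none of these factors vanishes for $\sum_in_i\ge3$. The right-hand side of (D.1) is quadratic, so every Taylor coefficient of $\ln\hat p$ of order at least three is zero. Then $p$ has the moments of a Gaussian. Gaussian distributions are determined by their moments, so $p$ is Gaussian and $\Gamma=0$. This contradicts $\Gamma\succ0$. ∎
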